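# Total Variation Distance Estimation When Inference Noise Has Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** An LLM inference engine returns noisy logits, and noise that enters through the batch or the KV cache can persist for many tokens. Known guarantees for estimating the total variation (TV) distance between two engines require fresh noise at every token. We ask how many passes through the engines are needed, for additive error $\varepsilon$, when the noise has memory. For length $n$ and logit noise of size $\gamma$, write $V=n\gamma^2$.

- For bounded noise with *short memory*, $\tau\le c/\gamma^2$ tokens, $\widetilde O((1+V)/\varepsilon^2)$ passes suffice. This is the rate of Price, Tian, Xun and Zhu for independent noise. It needs a new estimator, since theirs can converge to $0$ when the distance is $1-o(1)$.
- For bounded noise with *long memory*, the optimal cost at constant accuracy is $\min\{V^{\exp(\Theta(\tau\gamma^2))},e^{\Theta(V)}\}$, which is doubly exponential in the memory. With unrestricted memory and small $\gamma$, it is $e^{(1/2+o(1))V}$.
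- For *jointly Gaussian* noise with any unknown covariance, $\widetilde O((1+V)^2/\varepsilon^2)$ passes suffice. This is optimal up to logarithmic factors once $V$ and $1/\varepsilon$ exceed a polylogarithm.

## 1 Introduction

Two engines that load the same weights need not generate the same distribution, and one engine need not return the same logits twice. Price, Tian, Xun and Zhu [PTXZ26] showed how to measure the first effect in the presence of the second. Their oracle returns an unbiased noisy copy of the next-token distribution, independently on each call. To score a sequence, they replay it several times, average the reported probability at each position, and multiply the averages.

A replay, however, is a single pass through the engine, and its positions share state. An error written to the KV cache is read at every later step, and one random batch may serve an entire pass [PTXZ26, Appendix B.6]. So even if different passes are independent, the noise within a pass can have memory. We study how the cost of TV estimation depends on this memory.

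Memory changes what a replay measures. Tokens that an engine generates are evidence about its past noise, and hence about its future noise. Forced tokens carry no such evidence. The average replayed next-token distribution therefore need not be the conditional distribution of the generated text, however many replays are averaged.

### 1.1 Our results

We count *runs*, meaning passes of $n$ decoding steps (Definition 1). The noise in each logit is either bounded by $\gamma\le1$ or Gaussian with variance at most $\gamma^2$. It has *memory $\tau$* if the noise before any gap of $\tau$ positions is independent of the noise after it. Set
$$V:=n\gamma^2,\qquad \kappa:=\tau\gamma^2 .$$
For independent noise, which has relative variance $\sigma^2=O(\gamma^2)$, the algorithm of [PTXZ26, Theorem 3] uses $O(\frac{1+V}{\varepsilon^2}\log^2\frac1\varepsilon)$ runs. None of our bounds depends on the alphabet size.

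**Short memory.** Position-wise averaging already fails when $\kappa$ is a small constant (Proposition 1). A different estimator recovers the full rate.

**Theorem 1** (Informal, cf. Theorem 4). *For bounded noise with $\kappa$ below a universal constant, $O(\frac{1+V}{\varepsilon^2}\log^2\frac1\varepsilon)$ runs suffice.*

We expand the probability of a sequence over clusters of consecutive blocks, estimate each cluster separately, and recombine by dynamic programming. The resulting score is exactly unbiased.

**Long memory.** A stretch of $\tau$ tokens reveals only $O(\kappa)$ nats about the noise, which suggests an overhead of $e^{O(\kappa)}$. The true overhead is a full exponential larger.

**Theorem 2** (Informal, cf. Theorems 5, 6, 7). *Fix a small $\varepsilon>0$. For bounded noise with $\kappa$ above a universal constant, the optimal number of runs $N^*$ satisfies*
$$\Omega\big(\min\{V,\ e^{\Omega(\kappa)}\log V\}\big)\ \le\ \log N^*\ \le\ O\big(\min\{V,\ e^{O(\kappa)}\log V\}\big).$$
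*With unrestricted memory, $\log N^*=(\frac12+o(1))V$ as $\gamma\to0$ and $V\to\infty$.*

Thus a memory of $c/\gamma^2$ tokens preserves the known near-linear rate, while a memory longer by a factor $O(\log V)$ forces $e^{\Omega(V)}$ runs. The hard instances tie many blocks together by a parity constraint that disappears when any one block is removed.

**Gaussian noise.** Gaussian logit noise is the motivating example of [PTXZ26, Lemma 5]. In this family, arbitrary memory only squares the dependence on $V$.

**Theorem 3** (Informal, cf. Theorems 8, 9). *For jointly Gaussian noise with unknown covariance, $O(\frac{(1+V)^2}{\varepsilon^2}\log^2\frac1\varepsilon)$ runs suffice. If $V$ and $1/\varepsilon$ exceed a fixed polylogarithm of $n/\varepsilon$, then $\widetilde\Omega(V^2/\varepsilon^2)$ runs are necessary.*

| Noise | Upper bound | Lower bound |
|---|---|---|
| Independent [PTXZ26] | $V/\varepsilon^2$ | – |
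| Bounded, $\kappa\le c$ | $V/\varepsilon^2$ | – |
| Bounded, $C\le\kappa\le c\log V$ | $V^{\exp(O(\kappa))}$ | $V^{\exp(\Omega(\kappa))}$ |
| Bounded, any memory | $e^{(1/2+o(1))V}$ | $e^{(1/2-o(1))V}$ |
| Gaussian, any memory | $V^2/\varepsilon^2$ | $V^2/\varepsilon^2$ |

*Table 1: Number of runs for $V\ge1$, in the parameter ranges of Theorems 1–3. Logarithmic factors are suppressed, and $\varepsilon$ is constant in rows three and four.*

### 1.2 Related work

**TV estimation under conditional access.** Estimators are known from exact probabilities [CR14], prefix samples [KMP25, Ada25], and noisy logits [PTXZ26]. In each model, the answer at a prefix is exact or is fresh and unbiased. Our model drops this property. We keep the outer estimator of [PTXZ26], which applies multilevel Monte Carlo [Gil08] to a mixture representation of TV. Section 5.2 also borrows their reduction from coin testing, and uses random biases on the prefix tree as in [Ada25].

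**Generators with state.** Matteson [Mat26] finds empirically that log-probabilities depend on decode-time state beyond the text. Ortega et al. [OKD+21] discuss the difference between conditioning on a token and forcing it. Arnon et al. [ABL+26] remove $k$ bits of private state from a sequential sampler at a circuit-size cost of about $2^k$. We allow state of any size, limit its effect on each logit, and count oracle calls. We know of no earlier bounds for distance estimation in this setting.

**Tools.** Expansions over connected clusters are standard for dependency graphs [SS05]. Section 4.3 uses soft covering [HV93] and channel coding [Fei54]. The spherical average in Section 5.1 is the classical Rao–Blackwell estimator for a Gaussian functional [GO69], and its analysis follows the hypercontractive method of Klartag and Regev [KR11]. We claim no novelty for these tools.

## 2 Preliminaries

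Section 2.1 sets notation and Section 2.2 defines the access model. Section 2.3 reduces TV estimation to scoring individual sequences.

### 2.1 Notation

The alphabet $\Sigma$ is finite, and $c,C$ are positive universal constants that may change between lines. For nonnegative functions, let $\mathrm H^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, which is at most $\sum_x (p(x)-q(x))^2/q(x)$. For distributions, $\|p-q\|_1\le2\mathrm H(p,q)$, and $\mathrm H^2$ is subadditive over products.

Our examples use $\Sigma=\{\pm1\}$. A token has *field* $F$ if its logits are $(F,-F)$, so that its mean is $\tanh F$.

### 2.2 Oracle definitions

**Definition 1** (Engine and run). An *engine* is the law of a random array $G=(G_s)_{s\in\Sigma^{<n}}$ of logit vectors. Put $P_s=\operatorname{softmax}(G_s)$ and $P(x)=\prod_iP_{x_{<i}}(x_i)$. The engine *serves* the distribution $\pi=\mathbb E[P]$. A *run* draws a fresh $G$. Then, for $i=1,\dots,n$, it shows $P_{x_{<i}}$ and lets the algorithm choose $x_i$.

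Drawing each $x_i$ from $P_{x_{<i}}$ *generates* a sample of $\pi$. Fixing $x$ in advance *replays* it. Our algorithms use only these two operations. Our lower bounds allow adaptive token choices and interleaved runs.

**Definition 2** (Noise models). Let $0<\gamma\le1$ and $1\le\tau\le n$. An engine

- is *$\gamma$-bounded* if $\|G_s-\ell_s\|_\infty\le\gamma$ for all $s$, for some unknown deterministic array $\ell$;
- is *$\gamma$-Gaussian* if the entries of $G$ are jointly Gaussian, each with variance at most $\gamma^2$;
- has *memory $\tau$* if $(G_s)_{|s|<i}$ is independent of $(G_s)_{|s|\ge i+\tau}$ for every $i$.

Memory $n$ is no restriction.

**Problem 1** (TV estimation). Given the noise parameters, $\varepsilon\in(0,\frac12)$, and two engines serving $\pi$ and $\mu$, output $\mathrm{TV}(\pi,\mu)\pm\varepsilon$ with probability at least $\frac23$. The cost is the worst-case number of runs.

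As its repetition count grows, the score of [PTXZ26] converges to $\prod_i\mathbb E[P_{x_{<i}}(x_i)]$. This limit can be far from $\pi$.

**Proposition 1.** *For $\tau<n$, there is a $\gamma$-bounded engine with memory $\tau$ such that every $\mathbb E[P_s]$ is uniform, but $\mathrm{TV}(\pi,\mathrm{Unif})\ge1-O(\frac{1+\kappa}{\kappa V})$.*

*Proof.* Split the positions into blocks of length $\tau+1$, giving leftover positions field $0$. Give all of block $b$ the field $\gamma v_b$, for independent uniform signs $v_b$. Let $Y=\sum x_ix_j$, summed over the $M=\Theta(n\tau)$ pairs $i<j$ that share a block.

Under the uniform law, $Y$ has mean $0$ and variance $M$. Under $\pi$, its mean is $M\tanh^2\gamma$. Terms on disjoint pairs are uncorrelated, and terms sharing one index have covariance at most $\gamma^2$. So the variance is at most $M(1+2\kappa)$. Apply Chebyshev's inequality at the midpoint of the two means. ∎

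Bounded noise enters our upper bounds only through the following fact, known from the analysis of the exponential mechanism [CR21].

**Lemma 1.** *If the logits of autoregressive distributions $P,Q$ on $\Sigma^t$ differ by at most $g$ everywhere, then for $\lambda\ge0$,*
$$\mathbb E_{X\sim P}\big[(P(X)/Q(X))^\lambda\big]\le\exp\big(tg^2(\lambda+\lambda^2)/2\big).$$

*Proof.* For $a\sim P_s$, the variable $d=\log(P_s(a)/Q_s(a))$ lies in an interval of length $2g$. Hoeffding's lemma gives $\mathbb Ee^{\lambda d}\le e^{\lambda\mathbb Ed+\lambda^2g^2/2}$ for all real $\lambda$. Since $\mathbb Ee^{-d}=1$, we get $\mathbb Ed\le g^2/2$. Now iterate over positions. ∎

### 2.3 From scores to TV distance

An *$r$-run score* for $\pi$ is a random function $\widehat\pi:\Sigma^n\to\mathbb R$ such that, for any given $x$, a fresh copy of $\widehat\pi(x)$ costs $O(r)$ runs. The next lemma adapts [PTXZ26, Sections 4.2–4.3].

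**Lemma 2.** *Problem 1 can be solved*

*(a) with $O(r/\varepsilon^2)$ runs, if both engines have $r$-run scores with $\mathbb E\|\widehat\pi-\pi\|_1\le\varepsilon/4$;*

*(b) with $O(\frac D{\varepsilon^2}\log^2\frac1\varepsilon)$ runs, if $D\ge1$ and, for every integer $r\ge D$, both engines have $r$-run scores with $\mathbb E\,\mathrm H^2(\widehat\pi_+,\pi)\le D/r$.*

*Proof.* Let $\phi(a,b)=|a-b|/(a+b)$, with $\phi(0,0)=0$. Draw $X\sim\frac{\pi+\mu}2$, and put $Z=\phi(\pi(X),\mu(X))$ and $\widehat Z=\phi(\widehat\pi(X)_+,\widehat\mu(X)_+)$. Then $\mathbb EZ=\mathrm{TV}(\pi,\mu)$.

(a) Since $(a+b)\phi(a',b')=|a'-b'|+(a+b-a'-b')\phi(a',b')$, we have
$$(a+b)\,|\phi(a',b')-\phi(a,b)|\le2|a-a'|+2|b-b'|.$$
Hence $\mathbb E|\widehat Z-Z|\le\varepsilon/2$. Average $O(1/\varepsilon^2)$ copies of $\widehat Z\in[0,1]$.

(b) If $(\sqrt a,\sqrt b)$ has polar angle $\omega$, then $\phi(a,b)=|\cos2\omega|$. Also $|\cos2\omega-\cos2\omega'|\le2|\sin(\omega-\omega')|$, and the distance from $(\sqrt a,\sqrt b)$ to the line of angle $\omega'$ is $\sqrt{a+b}\,|\sin(\omega-\omega')|$. Therefore
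$$(a+b)\big(\phi(a',b')-\phi(a,b)\big)^2\le4(\sqrt a-\sqrt{a'})^2+4(\sqrt b-\sqrt{b'})^2,$$
and so $\mathbb E(\widehat Z-Z)^2\le4D/r$.

Let $Z_j$ be $\widehat Z$ with $r=\lceil2^jD\rceil$, for $0\le j\le J=\lceil\log_2(16/\varepsilon^2)\rceil$, and let $Z_{-1}=0$. The bias of $Z_J$ is at most $\varepsilon/2$. On a common $X$, the increment $Z_j-Z_{j-1}$ has second moment $O(2^{-j})$. Average $\lceil CJ2^{-j}/\varepsilon^2\rceil$ independent copies of each increment and add the averages. The variance is at most $\varepsilon^2/12$ and the cost is $O(DJ^2/\varepsilon^2)$. Chebyshev's inequality completes the proof. ∎

## 3 TV Estimation under Short Memory

In this section, engines are $\gamma$-bounded with memory $\tau$. Section 3.1 builds an unbiased score, and Section 3.2 bounds its variance for small $\kappa$.

### 3.1 Estimator construction

Split the positions into $B=\lceil n/\tau\rceil$ blocks of length $\tau$, the last possibly shorter. Let $W_b(x)$ be the product of $P_{x_{<i}}(x_i)$ over block $b$, so that $P=\prod_bW_b$. For fixed earlier blocks, $W_b$ is a distribution on the tokens of block $b$. Let $\rho_b$ be the same function for an extra, independent *reference run*. We condition on this run throughout.

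For $A\subseteq[B]$, let $\mathcal C(A)$ be its set of maximal intervals, and let $\partial A$ be the set of blocks outside $A$ that are adjacent to it. Fix $\alpha\in(0,1]$. For an interval $I$, define
$$K_I=\mathbb E\prod_{b\in I}(W_b-\alpha\rho_b).$$
Distinct intervals of $\mathcal C(A)$ are separated by a full block, so their noise is mutually independent. Writing $W_b=\alpha\rho_b+(W_b-\alpha\rho_b)$ and expanding gives, for each $J\subseteq[B]$,
$$\mathbb E\prod_{b\in J}W_b=\sum_{A\subseteq J}\ \prod_{b\in J\setminus A}\alpha\rho_b\prod_{I\in\mathcal C(A)}K_I.\tag{1}$$
Our score $\widehat\pi$ is the right side of (1) for $J=[B]$, with each $K_I$ replaced by its empirical mean $\widehat K_I$ over $r$ runs. Algorithm 1 evaluates it in $O(r(n+B^2))$ operations, by splitting on the last block outside $A$.

> **Algorithm 1.** $\mathsf{ClusterScore}(x,r,\alpha)$
> 1. Replay $x$ once to get $(\rho_b)$, and $r$ more times to get $(W_b^{(l)})_{l\le r}$.
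> 2. For each interval $I$, set $\widehat K_I\gets\frac1r\sum_l\prod_{b\in I}(W_b^{(l)}-\alpha\rho_b)$, with $\widehat K_\emptyset=1$.
> 3. Set $Q_0\gets1$. For $j=1,\dots,B$, set $Q_j\gets\widehat K_{[1,j]}+\sum_{i=1}^jQ_{i-1}\,\alpha\rho_i\,\widehat K_{[i+1,j]}$.
> 4. Return $Q_B$.

**Lemma 3.** *Let $\Delta_I=\widehat K_I-K_I$ and $J_A=[B]\setminus(A\cup\partial A)$. Then $\widehat\pi-\pi=\sum_{A\ne\emptyset}T_A$, where*
$$T_A=\prod_{I\in\mathcal C(A)}\Delta_I\cdot\prod_{b\in\partial A}\alpha\rho_b\cdot\mathbb E\prod_{b\in J_A}W_b .$$

*Proof.* Substitute $\widehat K_I=K_I+\Delta_I$ and expand. Group terms by the union $A$ of the intervals that contribute a factor $\Delta_I$. The union of the remaining intervals ranges over all subsets of $J_A$, and (1) evaluates that sum. Finally, $T_\emptyset=\pi$. ∎

The factors $\Delta_I$ in $T_A$ are independent and centered, so $\widehat\pi$ is unbiased.

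### 3.2 Variance bound

Put $S=e^{4\kappa}$. Any two realizations of the logits differ by at most $2\gamma$. So for any two realizations $W_b,W_b'$ (including $\rho_b$) and any earlier blocks, Lemma 1 gives
$$\sum_{\text{block }b}(W_b')^2/W_b\le S.\tag{2}$$

**Lemma 4.** *There is a universal $\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and $\alpha=1$,*
$$\mathbb E\sum_x\frac{(\widehat\pi(x)-\pi(x))^2}{\pi(x)}\le e^{CV/r}-1.$$

*Proof.* We first bound $a_A^2:=\sum_x\mathbb E[T_A^2]/\pi$. By Cauchy–Schwarz,
$$\Big(\mathbb E\prod_{b\in J_A}W_b\Big)^2\le\pi\cdot\mathbb E\Big[\prod_{b\in J_A}W_b\prod_{b\notin J_A}W_b^{-1}\Big].$$
Let $W'$ come from an independent run. Independence across intervals gives
$$\mathbb E\prod_{I\in\mathcal C(A)}\Delta_I^2\le r^{-|\mathcal C(A)|}\,\mathbb E\prod_{b\in A}(W_b'-\rho_b)^2.$$
Combining the two,
$$a_A^2\le r^{-|\mathcal C(A)|}\;\mathbb E\sum_x\ \prod_{b\in J_A}W_b\prod_{b\in\partial A}\frac{\rho_b^2}{W_b}\prod_{b\in A}\frac{(W_b'-\rho_b)^2}{W_b}.$$
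Sum out the blocks from last to first. A block of $J_A$ contributes $1$, and by (2) a block of $\partial A$ contributes at most $S$. A block of $A$ contributes at most $4(S-1)$, because $(W_b'-\rho_b)^2\le2(W_b'-W_b)^2+2(\rho_b-W_b)^2$. Since $|\partial A|\le2|A|$,
$$a_A\le r^{-|\mathcal C(A)|/2}\beta^{|A|},\qquad\beta^2:=4S^2(S-1).$$
Choose $\kappa_0$ so that $\beta\le\frac18$. Then also $\beta^2\le C\kappa$.

By Lemma 3, we must bound the sum over nonempty $A,A'$ of $\sum_x\mathbb E[T_AT_{A'}]/\pi$. Suppose some $U\in\mathcal C(A\cup A')$ meets only one of $A$ and $A'$. Then $\Delta_U$ is a centered factor independent of all the others, and the term vanishes. Otherwise, Cauchy–Schwarz bounds the term by
$$a_Aa_{A'}\le\prod_{U\in\mathcal C(A\cup A')}\frac1r\,\beta^{|A\cap U|+|A'\cap U|}.$$
Each exponent $t=|A\cap U|+|A'\cap U|$ is at least $2$ and at least $|U|$. Given $t$ and the left endpoint of $U$, there are therefore at most $4^t$ choices of $(A\cap U,A'\cap U)$. Each block is the left endpoint of at most one $U$, so the total is at most
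$$\Big(1+\frac1r\sum_{t\ge2}(4\beta)^t\Big)^B-1\le e^{32B\beta^2/r}-1.$$
The claim follows from $B\kappa\le2V$. ∎

**Theorem 4.** *For $\gamma$-bounded engines with memory $\tau\le\kappa_0/\gamma^2$, Problem 1 can be solved with $O(\frac{1+V}{\varepsilon^2}\log^2\frac1\varepsilon)$ runs, in polynomial time.*

*Proof.* By Lemma 4, Lemma 2(b) applies with $D=C(1+V)$. ∎

## 4 TV Estimation under Long Memory

Section 4.1 extends Algorithm 1 to all $\kappa$ by damping the reference run. Section 4.2 shows that the resulting doubly exponential cost is necessary. Section 4.3 finds the sharp exponent for unrestricted memory.

### 4.1 Damped estimator

**Theorem 5.** *For $\gamma$-bounded engines with memory $\tau$, Problem 1 can be solved with $\big(\frac{2+V}\varepsilon\big)^{Ce^{5\kappa}}$ runs.*

*Proof.* By Theorem 4 we may assume $\kappa>\kappa_0$, so that $B\le C(1+V)$. Take $\alpha=1/S$. By (2), summing over block $b$,
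$$\sum\frac{(W_b-\alpha\rho_b)^2}{W_b}\le1-2\alpha+\alpha^2S=1-\frac1S,\qquad\sum\frac{(W_b-\alpha\rho_b)^2}{\rho_b}\le S.$$
By Cauchy–Schwarz, the first bound gives $\sum|W_b-\alpha\rho_b|\le1-\frac1{2S}$. For an interval $I$ of $t$ blocks, the second gives $\sum\mathbb E[\Delta_I^2]/\prod_{b\in I}\rho_b\le S^t/r$, summing over the tokens of $I$. Hence, for any earlier blocks,
$$\sum_{\text{tokens of }I}\mathbb E|\Delta_I|\le e_t:=\min\Big\{2\big(1-\tfrac1{2S}\big)^t,\ \sqrt{S^t/r}\Big\}.$$
Summing out from last to first gives $\mathbb E\|T_A\|_1\le\prod_{I\in\mathcal C(A)}e_{|I|}$. By Lemma 3,
$$\mathbb E\|\widehat\pi-\pi\|_1\le\Big(1+\sum_{t\ge1}e_t\Big)^B-1.$$

Set $t_0=\lceil2S\log(64BS/\varepsilon)\rceil$ and $r=\lceil S^{t_0}(16Bt_0/\varepsilon)^2\rceil$. The terms with $t>t_0$ sum to at most $\varepsilon/(16B)$, and so do those with $t\le t_0$. The error is thus at most $e^{\varepsilon/8}-1\le\varepsilon/4$. Since $\log r\le CS(1+\log S)^2\log(2B/\varepsilon)$, Lemma 2(a) gives the result. ∎

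### 4.2 Lower bound

Throughout, $\kappa$ exceeds a large constant. We assume $\tau\le n/200$, which can be arranged by decreasing $\tau$ by a constant factor.

**Hard instance construction.** Use $T=\lfloor n/h\rfloor\ge400$ blocks of length $h=\lfloor\tau/2\rfloor$. Let $M=\lfloor e^{h\gamma^2/100}\rfloor$, and fix $c_1,\dots,c_M\in\{\pm1\}^h$ whose pairwise inner products are at most $h/2$ in absolute value. Random vectors have this property with positive probability, since $M^2e^{-h/8}<1$. A block in *state* $(u,v)\in[M]\times\{\pm1\}$ has fields $\gamma vc_u$, whatever the prefix.

The $2M$ words $\pm c_u$ are at pairwise Hamming distance at least $h/4$. Let $(\widehat u,\widehat v)$ be the maximum likelihood estimate of a block's state from its generated tokens, with ties broken uniformly. By the Bhattacharyya bound, it errs with probability at most
$$2M(\cosh\gamma)^{-h/4}\le2Me^{-h\gamma^2/12}\le p:=e^{-h\gamma^2/20}.$$

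Form $J=\lfloor T/k\rfloor$ groups of $k$ consecutive blocks, where
$$k=\Big\lfloor\tfrac1{400}\min\{T,\ p^{-1/2}\log T\}\Big\rfloor\ge1.$$
The remaining positions have field $0$. The engine serving $\mu$ draws all states independently and uniformly.

Given functions $f_1,\dots,f_J:[M]^k\to\{\pm1\}$, the engine serving $\pi_f$ treats the groups independently. In group $j$, it draws the states uniformly subject to
$$v_1v_2\cdots v_k=f_j(u_1,\dots,u_k).$$

Both engines are $\gamma$-bounded and have memory $\tau$. Indeed, a gap of $\tau$ positions between noisy positions contains a whole block. Once that block is removed, the other states of its group are independent, and every other group lies on one side of it.

**Lemma 5.** *For independent uniformly random $f_j$, we have $\mathrm{TV}(\pi_f,\mu)\ge0.9$ with probability at least $0.96$.*

*Proof.* Decode every block, and let $Y_j=f_j(\widehat u_1,\dots,\widehat u_k)\prod_b\widehat v_b$ in group $j$. Over the randomness of both $f$ and the text, the $Y_j$ are independent signs. Under $\mu$ they are centered, by symmetry under negating a block.

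Under $\pi_f$, we may equivalently draw uniform states first, and then draw $f_j$ subject to the one constraint. If $\widehat u\ne u$, then $f_j(\widehat u)$ is a fresh sign. Hence
$$\mathbb EY_j=\prod_{b\le k}\mathbb E\big[\mathbb I(\widehat u_b=u_b)\,v_b\widehat v_b\big]\ge(1-2p)^k\ge m:=e^{-4pk}.$$

We claim that $Jm^2\ge50$. If $\log T\le p^{-1/2}$, then $pk\le\frac1{400}$ and $J\ge400$. Otherwise $k\le\frac{\log^2T}{400}$ and $pk\le\frac{\log T}{400}$, so $Jm^2\ge200\,T^{0.98}/\log^2T\ge50$.

Applying Hoeffding's inequality to the test $\sum_jY_j\ge Jm/2$ gives $\mathbb E_f[1-\mathrm{TV}(\pi_f,\mu)]\le2e^{-Jm^2/8}<0.004$. Conclude by Markov's inequality. ∎

**Theorem 6.** *Let $\kappa\ge C$ and $\varepsilon\le0.4$. For binary $\gamma$-bounded engines with memory $\tau$, Problem 1 requires $\exp(c\min\{V,e^{c\kappa}\log V\})$ runs, even if one engine is known.*

*Proof.* By Lemma 5, an estimator distinguishes $(\pi_f,\mu)$, for random $f$, from $(\mu,\mu)$ with advantage at least $0.3$. Reveal to it all states in all $N$ of its runs. If no two runs have the same $(u_1,\dots,u_k)$ in the same group, these states have the same law in both cases. Hence $N^2J/M^k\ge0.3$, and
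$$2\log N\ge k\log M-\log T-2.$$
We have $\kappa T\ge V$, $\kappa\log T\ge\log V$, and $p^{-1/2}\ge e^{\kappa/120}$. So $k\log M\ge c\min\{V,e^{\kappa/120}\log V\}$. For large $\kappa$ this exceeds $2(\log T+2)$, since $T\le V$ and $V\ge\kappa$. ∎

### 4.3 Unrestricted memory

We use two classical results.

**Proposition 2** ([VV11]; see also [JHW18]). *For a universal $\varepsilon_0>0$, estimating the TV distance between two unknown distributions on $[M]$ to error $\varepsilon_0$, with probability $\frac23$, requires $\Omega(M/\log M)$ i.i.d. samples.*

**Proposition 3** (Feinstein's lemma [Fei54]). *Consider a finite channel $Q(x\mid z)$ with random input $Z$, output $X$, and output law $\bar Q$. For each integer $M\ge1$ and each $T>0$, there are $M$ codewords and a decoder with maximal error probability at most $\Pr[Q(X\mid Z)\le T\bar Q(X)]+M/T$.*

**Theorem 7.** *For $\gamma$-bounded engines, Problem 1 can be solved with $O\big(\varepsilon^{-4}e^{V/2+\sqrt{2V\log(12/\varepsilon)}}\big)$ runs. For $\varepsilon\le\varepsilon_0/2$ and $V\ge1$, it requires $\exp\big((\frac12-\frac{\gamma^2}3)V-C\sqrt V\big)$ runs.*

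*Proof.* For the upper bound, let $\widehat\pi$ be the average of $r$ independent copies of $P$. Let $Q$ be the model with logits $\ell$, and set $\eta=\varepsilon/12$ and $\log T=V/2+\sqrt{2V\log(1/\eta)}$.

By Lemma 1 and Markov's inequality, every realization $P$ puts mass at most $\eta$ on $\{P>TQ\}$. The remaining part, $P\,\mathbb I(P\le TQ)$, has second moment at most $TQ(x)\pi(x)$ at $x$. Thus
$$\mathbb E\|\widehat\pi-\pi\|_1\le2\eta+\sum_x\sqrt{TQ(x)\pi(x)/r}\le2\eta+\sqrt{T/r}.$$
Take $r=\lceil T/\eta^2\rceil$ in Lemma 2(a).

For the lower bound, consider the channel that maps $z\in\{\pm1\}^n$ to independent tokens with fields $\gamma z_i$. For uniform input, the log-likelihood ratio in Proposition 3 is $\sum_i(\gamma Z_iX_i-\log\cosh\gamma)$. Its variance is at most $V$, and its mean is
$$n(\gamma\tanh\gamma-\log\cosh\gamma)\ge\big(\tfrac12-\tfrac{\gamma^2}3\big)V.$$
Set $\eta=\varepsilon_0/8$, $\log T=(\frac12-\frac{\gamma^2}3)V-\sqrt{V/\eta}$, and $M=\lfloor\eta T\rfloor$. The claim is trivial if $M<2$. Otherwise, Chebyshev's inequality and Proposition 3 give $M$ codewords with maximal error at most $2\eta$.

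Given distributions $p,q$ on $[M]$, let the two engines draw an index from $p$ and from $q$ respectively, and use $\gamma$ times that codeword as their fields. Data processing through the channel and the decoder gives $|\mathrm{TV}(\pi,\mu)-\mathrm{TV}(p,q)|\le4\eta=\varepsilon_0/2$. One sample simulates one run, so Proposition 2 applies. ∎

## 5 TV Estimation under Gaussian Noise

We now consider $\gamma$-Gaussian engines with unrestricted memory. Write $G_s(a)=\ell_s(a)+\langle v_{s,a},\xi\rangle$, where $\xi$ is a standard Gaussian vector and $\|v_{s,a}\|_2\le\gamma$. Section 5.1 proves the upper bound, and Section 5.2 the lower bound.

### 5.1 Estimator construction

Let $u$ be uniform on the sphere $\{u\in\mathbb R^r:\sum_ju_j=\sum_ju_j^2=1\}$. For each such $u$, the combination $\sum_ju_jG^{(j)}$ of $r$ independent logit arrays has the law of $G$. From $r$ replays, we therefore form the unbiased score
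$$\widehat\pi(x)=\mathbb E_u\prod_i\operatorname{softmax}\Big(\sum_ju_j\log P^{(j)}_{x_{<i}}\Big)(x_i).\tag{3}$$
Log-probabilities can replace logits here because softmax ignores additive constants.

**Lemma 6.** *Let $r\ge4$, let $\xi_1,\dots,\xi_r$ be independent standard Gaussian vectors, and put $\mathcal Af=\mathbb E_uf(\sum_ju_j\xi_j)$. If $f\ge0$ and $\mathbb Ef(\xi)=1$, then*
$$\mathbb E\big(\sqrt{\mathcal Af}-1\big)^2\le\frac Cr\big(1+\mathbb E[f\log^2f]\big).$$

*Proof.* First let $0\le g\le e^\Lambda$, with $\mathbb Eg\le1$ and $1\le\Lambda\le\sqrt r$. Let $w_k$ be the squared norm of the degree-$k$ Hermite component of $g$. For independent $u,u'$ and $t=\langle u,u'\rangle$,
$$\operatorname{Var}[\mathcal Ag]=\mathbb E\sum_{k\ge1}w_kt^k.$$
Here $t=\frac1r+(1-\frac1r)t'$, where $t'$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$. So $\mathbb Et=1/r$, and $\sqrt r\,t$ is $O(1)$-subgaussian.

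Gaussian hypercontractivity [BGL14] gives $\sum_kw_ks^k\le\|g\|_{1+s}^2\le e^{2\Lambda s}$ for $s\in[0,1]$. Taking $s=1/\Lambda$, and then $s=\max\{|t|,1/\Lambda\}$, yields
$$w_1\le e^2\Lambda,\qquad\sum_{k\ge2}w_k|t|^k\le\Lambda^2t^2e^{2+2\Lambda|t|}.$$
Hence $\operatorname{Var}[\mathcal Ag]\le C\Lambda^2/r$.

Now let $f_0=f\,\mathbb I(f\le e)$, and $f_j=f\,\mathbb I(2^{j-1}<\log f\le2^j)$ for $j\ge1$. Let $f'$ be the sum of the $f_j$ with $2^{j+1}\le\sqrt r$, and put $f''=f-f'$. Apply the previous bound to $g=f_j/(\mathbb Ef_j+e^{-2^j})$, with $\Lambda=2^{j+1}$, to get
$$\sqrt{\operatorname{Var}[\mathcal Af']}\le\frac C{\sqrt r}\sum_j2^j\big(\mathbb Ef_j+e^{-2^j}\big)\le\frac C{\sqrt r}\big(1+\mathbb E[f|\log f|]\big).$$
On the support of $f''$ we have $\log f>\sqrt r/4$, so $\mathbb Ef''\le16\,\mathbb E[f\log^2f]/r$. Finally,
$$\big|\sqrt{\mathcal Af}-1\big|\le|\mathcal Af'-\mathbb Ef'|+|\mathcal Af''-\mathbb Ef''|^{1/2}.$$
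The expected square is therefore at most $2\operatorname{Var}[\mathcal Af']+4\mathbb Ef''$, and $\mathbb E[f|\log f|]^2\le\mathbb E[f\log^2f]$ finishes the proof. ∎

It remains to bound how much the generated text reveals about the noise. Conditioning on a prefix can shift the next logits by much more than $\gamma$. Log-concavity ensures that they stay concentrated.

**Lemma 7.** *If $P$ is drawn from a $\gamma$-Gaussian engine and $X\sim P$, then $\mathbb E\log^2\frac{P(X)}{\pi(X)}\le C(V+V^2)$.*

*Proof.* Each $\log P_s(a)$ is concave and $2\gamma$-Lipschitz in $\xi$. Given that $X$ begins with $s$, the density of $\xi$ is proportional to $e^{-\|\xi\|^2/2}$ times a log-concave function. Under such a law, every $L$-Lipschitz $h$ satisfies $\mathbb Ee^{\lambda(h-\mathbb Eh)}\le e^{\lambda^2L^2/2}$, by the Bakry–Émery criterion and Herbst's argument [BGL14].

Apply this to $h_a=\log(P_s(a)/\pi_s(a))$, where $\pi_s$ is the next-token distribution of $\pi$. Since $\mathbb E[e^{h_a}\mid s]=1$, the conditional mean of $h_a$ lies in $[-2\gamma^2,0]$. Thus $h_a/\gamma$ is conditionally $O(1)$-subgaussian, and
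$$\mathbb E[(e^{h_a}-1)^4\mid s]\le C\gamma^4,\qquad\mathbb E[h_a^2e^{h_a}\mid s]\le C\gamma^2.$$

Write $\log(P(X)/\pi(X))=\sum_id_i$, with one term per token, and let $k_i=\mathbb E[d_i\mid\xi,X_{<i}]$. For $s=X_{<i}$,
$$0\le k_i=\mathrm{KL}(P_s\|\pi_s)\le\sum_a\pi_s(a)(e^{h_a}-1)^2.$$
The two moment bounds give $\mathbb Ek_i^2\le C\gamma^4$ and $\mathbb Ed_i^2\le C\gamma^2$. So $\sum_ik_i$ has $L^2$ norm at most $CV$, and the martingale $\sum_i(d_i-k_i)$ has $L^2$ norm at most $C\sqrt V$. ∎

**Theorem 8.** *For $\gamma$-Gaussian engines, Problem 1 can be solved with $O(\frac{(1+V)^2}{\varepsilon^2}\log^2\frac1\varepsilon)$ runs.*

*Proof.* Apply Lemma 6 to $f=P(x)/\pi(x)$ and average over $x\sim\pi$. By Lemma 7, the score (3) satisfies $\mathbb E\,\mathrm H^2(\widehat\pi,\pi)\le C(1+V)^2/r$. Now use Lemma 2(b). ∎

### 5.2 Lower bound

Let $L=\lceil3\log_2(n/\varepsilon)\rceil$, and assume $V\ge CL^4$ and $\varepsilon\le c/L^2$. Since $n\ge V$, this forces $L$ to be large. We write $o(1)$ for terms that vanish as $L\to\infty$.

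The instance contains biases that act at full strength during generation but shrink by a factor $\sqrt V$ during replay. Learning one bias then takes about $V^2$ runs. The distance depends on hidden bits, each masked by a sum of these biases.

**Hard instance construction.** Set $a=\frac1{8L}$, $d=\lfloor V/12\rfloor$, and $k=L\lfloor\frac n{4L}\rfloor$. Let $h$ be the least odd integer with $h\ge\gamma^{-2}$. For standard Gaussian $g$, put $\psi(t)=\mathbb E\tanh(t+\gamma g/2)$. This function is odd, with $|\psi'|,|\psi''|\le1$ and $\beta:=\psi'(0)\ge\frac34$.

An instance is specified by independent parameters $\theta_{w,s}\sim N(0,1)$ and $b_w\sim\mathrm{Bern}(p)$, which are fixed across runs. Each run draws fresh independent standard Gaussians $\xi_1,\dots,\xi_d$ and $(g_{w,s})$. The engine serving $\pi$ emits three parts, followed by padding with field $0$.

1. *Header $w$.* It starts with $\lfloor n/4\rfloor$ tokens of field $0$. Then come $d$ groups of $h$ tokens, where group $i$ has field $\gamma\xi_i$. Let $y_i$ be the majority of group $i$. Put $\zeta=\frac1{md}\sum_iy_i\xi_i$, where $m=\mathbb E[y_1\xi_1]$ under generation.
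2. *Body $z\in\{\pm1\}^k$.* After body prefix $s$, the field is $\dfrac{\theta_{w,s}\,\zeta}{\beta\sqrt k}+\dfrac\gamma2g_{w,s}$.
3. *Flag.* Let $R^*=\exp\big(k^{-1/2}\sum_iz_i\theta_{w,z_{<i}}-\frac12\big)$. The *label* of $(w,z)$ is $\log R^*+4a(1-b_w)$ modulo $8a$. The flag is one token with noiseless logits. Its mean is $a$ if the label lies in $(-2a,2a)$, and $0$ otherwise.

The engine serving $\mu$ has the same header and field $0$ afterwards. At each fixed prefix, the logits are affine in $(\xi,g)$, so they are jointly Gaussian. We enforce the variance bound in the proof of Theorem 9.

**Lemma 8.** *There are $t_0$ and $\Gamma\ge c/L^2$, independent of $p$, such that $|\mathrm{TV}(\pi,\mu)-t_0-p\Gamma|\le\varepsilon$ with probability $1-o(1)$.*

*Proof.* Under generation, $\mathbb E[y_1\mid\xi_1]$ has the sign of $\xi_1$. For $\xi_1\ge2$, Chernoff's bound gives $\Pr[y_1=-1\mid\xi_1]\le\cosh(\gamma\xi_1)^{-h}\le\frac13$. Hence $m\ge c$, and $\zeta$ has mean $1$ and variance $O(1/V)$.

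Let $\nu$ be the law of the header, and let $T_w$ be the TV distance conditional on $w$. Then $\mathrm{TV}(\pi,\mu)=\sum_w\nu(w)T_w$. The $T_w$ are independent, so this sum has variance at most $\max_w\nu(w)\le2^{-\lfloor n/4\rfloor}=o(\varepsilon^2)$. Its mean is $t_0+p(t_1-t_0)$, where $t_b=\sum_w\nu(w)\mathbb E[T_w\mid b_w=b]$. It remains to bound $\Gamma=t_1-t_0$.

Fix $w$ and $z$. The variables $\eta_i=z_i\theta_{w,z_{<i}}$ are independent standard Gaussians. The likelihood ratio of the body is $R=\mathbb E_\zeta[R^\zeta\mid w]$, where
$$R^\zeta=\prod_i\Big(1+\psi\Big(\frac{\eta_i\zeta}{\beta\sqrt k}\Big)\Big),\qquad\text{while}\qquad R^*=\prod_ie^{\eta_i/\sqrt k-1/(2k)}.$$
For fixed $\zeta$, each factor is a probability density with respect to the law of $\eta_i$. By Taylor's theorem, corresponding factors differ by at most $C(|\eta_i||\zeta-1|/\sqrt k+e^{2|\eta_i|}/k)$. Their squared Hellinger distance is therefore at most $C((\zeta-1)^2/k+k^{-2})$. Subadditivity gives $\mathbb E_\eta|R^\zeta-R^*|\le C(|\zeta-1|+k^{-1/2})$. Averaging over $w\sim\nu$, we get $\mathbb E|R-R^*|\le C/\sqrt V$.

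Define
$$\Phi_\alpha(R)=\tfrac12\big(1-(1+\alpha)R\big)_++\tfrac12\big(1-(1-\alpha)R\big)_+,$$
whose slopes lie in $[-1,0]$. Then $T_w$ is the average of $\Phi_\alpha(R)$ over uniform $z$, where $\alpha\in\{0,a\}$ is the mean of the flag. Replacing $R$ by $R^*$ changes each $t_b$ by at most $C/\sqrt V$.

The function $\Phi_a-\Phi_0$ is nonnegative. It vanishes unless $|\log R|<2a$, and it is at least $a/4$ when $|R-1|\le a/4$. When $|\log R^*|<2a$, the flag is biased exactly if $b_w=1$. Since $\log R^*\sim N(-\frac12,1)$,
$$\Gamma\ge\mathbb E[(\Phi_a-\Phi_0)(R^*)]-C/\sqrt V\ge ca^2-C/\sqrt V\ge c/L^2.\qquad∎$$

For each $(w,s)$, define the *hint* to be the path $t\mapsto\theta_{w,s}t+\mathsf B_{w,s}(t)$ on $[0,1]$, where the $\mathsf B_{w,s}$ are independent Brownian motions. Given all hints, the $\theta_{w,s}$ are independent Gaussians of variance $\frac12$.

**Lemma 9.** *Fix the hints and the bits $b_w$. There is a procedure that never reads the bits and answers any $N<2^L$ adaptive label queries, with a transcript within TV distance $LNe^{-9L}$ of the true one.*

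*Proof.* Cut the body into $L$ equal segments. Each header is then the root of a tree of depth $L$ whose edges are segments. Give the root the label $4a(1-b_w)-\frac12$. Along each edge, add that segment's part of $k^{-1/2}\sum_iz_i\theta_{w,z_{<i}}$, modulo $8a=1/L$. The leaves receive their correct labels.

Call the increments on a node's outgoing edges its *table*. Tables of different nodes are independent. Each entry is a Gaussian of variance $\frac1{2L}$ reduced modulo $1/L$. Its Fourier coefficients have modulus $e^{-\pi^2j^2L}$, so it is within $e^{-9L}$ of uniform.

A *lazy* node answers requests for its children's labels as follows. The first child requested gets a uniform label, which is stored. When a different child is requested, the node requests its own label and draws its table conditioned on the stored answer. It uses that table from then on.

Our procedure makes all internal nodes lazy. By induction, a node at height $j$ requests its label only after $2^j$ distinct leaves below it have been queried. So no root label is requested, and no bit is read.

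Let hybrid $j$ use true labels at depth $j$ and lazy nodes at depths $j,\dots,L-1$. Hybrid $L$ is the truth and hybrid $0$ is our procedure. To compare hybrids $j+1$ and $j$, condition on the true labels at depth $j$. In hybrid $j+1$, a depth-$j$ table may be drawn in two stages: first the entry that is requested first, then the rest conditionally. The hybrids then differ only in the law of that first answer, at no more than $N$ nodes. Each of the $L$ steps costs at most $Ne^{-9L}$. ∎

**Theorem 9.** *If $V\ge CL^4$ and $\varepsilon\le c/L^2$, then Problem 1 for binary $\gamma$-Gaussian engines requires $\Omega\big(\frac{V^2}{\varepsilon^2L^5}\big)$ runs, even if one engine is known.*

*Proof.* Consider an estimator using $N$ runs. We may assume $N\le(n/\varepsilon)^2\le2^{2L/3}$.

*Enforcing the variance bound.* If $|\theta_{w,s}|\le\sqrt V$, the body field has variance at most $C/n+\gamma^2/4\le\gamma^2$. Setting all other body fields to zero gives a $\gamma$-Gaussian engine, serving some $\pi'$.

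Nothing an algorithm sees before first reaching $(w,s)$ depends on $\theta_{w,s}$. So it reaches an altered prefix with probability at most $2Nne^{-V/2}=o(1)$. The same argument for one generated sequence gives $\mathbb E\,\mathrm{TV}(\pi,\pi')\le2ne^{-V/2}=o(\varepsilon)$.

By Lemma 8, the estimator run on the unaltered instance outputs $t_0+p\Gamma\pm3\varepsilon$ with probability at least $\frac23-o(1)$. It therefore distinguishes $p=\frac12$ from $p=\frac12+8\varepsilon/\Gamma\le\frac34$.

*Bounding the signal at one header.* Draw the vectors $\xi^{(1)},\dots,\xi^{(N)}$ in advance. For fixed $y\in\{\pm1\}^d$ and a fixed set of $q$ runs, $\sum_j\langle y,\xi^{(j)}\rangle^2/d$ has the $\chi^2_q$ law. It exceeds $4(d+2qL)$ with probability at most $2^{q/2}e^{-d-2qL}$. By a union bound, with probability $1-o(1)$ this happens for no $y$ and no set of runs. Condition on vectors with this property.

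In run $j$, a body field multiplied by $2/\gamma$ equals $c_j\theta_{w,s}$ plus a fresh standard Gaussian, where $c_j=2\zeta^{(j)}/(\beta\gamma\sqrt k)$. For any $q$ runs with a common header,
$$\sum_jc_j^2\le\frac{C(V+qL)}{V^2}.$$
This is at most $1$ when $q\le N_0:=\lfloor cV^2/L\rfloor$.

*Simulating the runs.* For the first $N_0$ runs that reach a header $w$, produce the flag by a label query. Produce each rescaled body field by taking the next unused increment of its hint, of duration $c_j^2$, and dividing by $c_j$. This has the correct law, and the hints are never exhausted.

When one more run reaches $w$, read $b_w$. Draw $(\theta_{w,s})_s$ from its conditional law given $b_w$, the hints, and the labels seen so far. Use this draw for all later answers under $w$. The parameters of different headers are independent, so this preserves the law of the transcript, and it does not require knowing $p$.

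Finally, answer the label queries using Lemma 9. This changes the law by $o(1)$. The resulting simulation reads at most $N/N_0$ of the independent $\mathrm{Bern}(p)$ bits, yet it identifies $p$ with probability at least $0.6$. By Pinsker's inequality, $N/N_0\ge c\Gamma^2/\varepsilon^2$. Hence $N\ge cV^2/(\varepsilon^2L^5)$. ∎

## 6 Conclusion

For bounded noise, the relevant length scale is $1/\gamma^2$, the number of tokens over which the text begins to reveal the noise. Memory below that scale calls for a different score but keeps the known rate. Above it, the cost grows doubly exponentially until it reaches $e^{\Theta(V)}$. Jointly Gaussian noise avoids this growth whatever its covariance.

We close with the limits of these results.

1. They assume independent runs and untruncated softmax sampling. Top-$k$ truncation is not covered.
2. Theorems 4 and 5 require exact independence beyond distance $\tau$. Gradually fading non-Gaussian dependence remains open.
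3. Theorem 9 does not cover constant $\varepsilon$, and we have not analyzed the time needed to evaluate (3).
4. We have not measured the memory of any production engine. Comparing Algorithm 1 with position-wise averaging on stored replays would test whether it matters in practice.
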